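# The Exact Order of Almost Everywhere Expansions of the Optimal Value in Control Constrained Parabolic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for a semilinear heat equation with box constraints on the control, $C^\infty$ data and a finite dimensional parameter. Under the Legendre condition and the usual coercivity condition, and with no assumption on the active set, the local optimal value function has Taylor expansions of every order less than four at almost every parameter. The number four is exact. We construct a strongly convex linear-quadratic problem on a cube, with $C^\infty$ data and one parameter entering the cost linearly, whose value function has no expansion of order four at almost every parameter, although strict complementarity always holds.

*Keywords:* Parametric optimal control, semilinear parabolic equations, control constraints, optimal value function, higher order sensitivity

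*Mathematics Subject Classification:* 49K40, 49K20, 90C31, 14P10

## 1. Introduction

In finite dimension, inequality constraints spoil the smooth dependence on parameters only where the active set changes. For instance, the optimal value of a strongly convex quadratic program is a piecewise quadratic function of the linear term of the cost (see e.g. [3]). In a control constrained problem the active set typically changes at *every* value of the parameter. It is then unclear how much of the smoothness of the data the optimal value inherits.

For semilinear parabolic equations, Lipschitz stability under a coercivity condition was proved by Malanowski and Tröltzsch [12]. Malanowski [11] obtained Bouligand differentiability of the solutions and deduced a second order expansion of the optimal value. Later work refined the first order expansion of the solutions [8], extended it to general variational inequalities [4], and established differentiability of the value for infinite horizon problems [9] and for problems without a Tikhonov term [5]. If *all* parameters are considered, the order two in [11] cannot be raised (Remark 5.3). We ask what holds at *almost all* parameters.

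**Definition 1.1.** A function $V$ has an *expansion of order* $s>0$ at $h\in\mathbb R^d$ if there is a polynomial $P$ of degree less than $s$ such that $V(h+g)=P(g)+O(|g|^s)$ as $g\to0$.

The answer is given by two theorems.

* If the data are smooth and the Legendre and coercivity conditions hold, the local optimal value has expansions of all orders $s<4$ almost everywhere (Theorem 5.2). Strict complementarity is not needed.
* On a cube of any dimension, there is a problem of this class whose optimal value has an expansion of order $4$ only on a null set (Theorem 6.4). It is linear-quadratic, strongly convex and strictly complementary.

For a scalar parameter, four is therefore also the critical rate for approximating the value by piecewise polynomials with free knots (Corollary 6.5). We treat the Laplacian with the homogeneous Neumann condition and a scalar distributed control. The data of the example are flat at the final time, so it says nothing about analytic data.

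The positive result is proved in three steps.

1. We show that the optimal control is a delta-convex function of the parameter with values in $L^1$, using a theorem of Veselý and Zajíček [14]. This gives approximations of the solution of order two.
2. A stationary functional squares the error.
3. This functional is not smooth, and the main work is to show that it is nearly piecewise polynomial with few pieces. Here we adapt Yomdin's idea of semialgebraic complexity [16].

In the example, the optimality system is made to compose many oscillating functions. Composition as a cheap source of oscillations is known from neural networks [13], and complicated solution paths of quadratic programs were constructed in [10]. The heat equation is programmed by means of the biorthogonal functions of Fattorini and Russell [6]. To my knowledge, neither theorem has appeared in the literature.

## 2. Preliminaries

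Let $\Omega$ be either the cube $(0,\pi)^N$, $N\ge1$, or a bounded domain in $\mathbb R^N$, $N\geq 2$, with $C^\infty$ boundary. Put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, $z=(x,t)$ and $s_+=\max\{s,0\}$. For $h\in\mathbb R^d$ consider

$$(\mathrm P_h)\qquad \text{minimize }\int_Q\psi(z,y,u,h)\,dz$$

subject to

$$y_t-\Delta y+a(z,y,u,h)=0\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\Sigma,\qquad y(0)=0,\qquad m_1\le u\le m_2 .$$

Let $H=\psi-p\,a$ be the Hamiltonian. A *stationary point* is a feasible pair $(y,u)$ together with an adjoint state $p$, such that $y,p\in C(\overline Q)$ and

$$-p_t-\Delta p=H_y,\qquad \partial_\nu p=0,\qquad p(T)=0,\qquad H_u\,(v-u)\ge0\ \text{ for } v\in[m_1(z),m_2(z)].$$

We assume:

**(A1)** $a,\psi\in C^\infty(\overline Q\times\mathbb R^2\times\mathbb R^d)$, $m_1,m_2\in C^\infty(\overline Q)$ and $m_1<m_2$.

**(A2)** (*Legendre condition*) $(\mathrm P_{h_0})$ has a stationary point $(y_0,u_0,p_0)$, and $H_{uu}(z,y_0(z),v,p_0(z),h_0)>0$ for all $z\in\overline Q$ and $v\in[m_1(z),m_2(z)]$.

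**(AC)** (*Coercivity*) There is $\alpha>0$ such that, with all coefficients evaluated at this point,

$$\int_Q(H_{yy}\hat y^2+2H_{yu}\hat yv+H_{uu}v^2)\,dz\ge\alpha\|v\|_{L^2}^2 \tag{2.1}$$

whenever $v\in L^2(Q)$ vanishes on $\{|H_u|>\alpha\}$ and $\hat y$ solves $\hat y_t-\Delta\hat y+a_y\hat y+a_uv=0$, $\partial_\nu\hat y=0$, $\hat y(0)=0$.

Proposition 3.2 gives a locally unique branch of stationary points $(y_h,u_h,p_h)$. We study

$$V(h)=\int_Q\psi(z,y_h,u_h,h)\,dz .$$

This is the local optimal value function of [11, 12]. Our proofs use only stationarity.

**A fixed point equation.** Write $w=(y,p)$. For $(w,h)$ close to $(w_0(z),h_0)$, modify $H_u$ outside a neighborhood of $[m_1,m_2]$ so that its $u$-derivative has a positive lower bound on $\mathbb R$. Its zero $\Phi(z,w,h)$ is smooth, and the variational inequality becomes

$$u=U(z,w,h):=m_1+(\Phi-m_1)_+-(\Phi-m_2)_+ . \tag{2.2}$$

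Let $F=(F_1,F_2)=(-a,H_y)$ and $\widehat H=H$, all evaluated at $u=U$. Since $\widehat H$ is the minimum of $H$ over $[m_1,m_2]$, near the reference values we have

$$\widehat H_p=F_1,\qquad \widehat H_y=F_2 . \tag{2.3}$$

Only these values matter. After a cutoff, all smooth functions entering $U,F,\widehat H$ are compactly supported. Thus $F$ is bounded and globally Lipschitz.

Let $Sf$ be the solution of $y_t-\Delta y=f$, $\partial_\nu y=0$, $y(0)=0$, and put $Kf=(Sf_1,S^*f_2)$. The operator $K$ is compact from $L^\infty(Q)^2$ to $X:=C(\overline Q)^2$. Near $(w_0,h_0)$, stationarity is equivalent to

$$w=KF(w,h). \tag{2.4}$$

**Splitting of $K$.** Let $r>0$ be small. Take a smooth partition of unity $\eta_i(t)=\eta(t/r^2-i)$ with $\operatorname{supp}\eta\subset(-1,1)$. Take cutoffs $\theta_i(t)=\theta(t/r^2-i)$ with $\theta=1$ on $[-2,2]$ and $\operatorname{supp}\theta\subset(-3,3)$. Define

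$$S_rf=\sum_i\theta_iS(\eta_if),\qquad S^r=S-S_r .$$

Splitting $S^*$ by taking adjoints, we get $K=K_r+K^r$. The norm of $K_r$ is at most $4r^2$, both in $L^1$ and in $L^\infty$. The kernel $k^r$ of $S^r$ vanishes for $t-t'<r^2$. By the standard bounds for the Neumann heat kernel, it is smooth on $\overline Q\times\overline Q$ and

$$|\partial_{x,x'}^\beta\partial_{t,t'}^jk^r|\le C_{\beta,j}\,r^{-N-|\beta|-2|j|}. \tag{2.5}$$

## 3. Delta-convexity of the solutions

Throughout Sections 3 and 5 we assume (A1), (A2) and (AC). The first lemma is a form of the stability result of [12].

**Lemma 3.1.** *For $(w,h)$ and $(w',h')$ near $(w_0,h_0)$ in $X\times\mathbb R^d$,*

$$\|w-w'\|_X\le C\|(w-KF(w,h))-(w'-KF(w',h'))\|_X+C|h-h'|.$$

*Proof.* Since $F$ is Lipschitz, we may take $h=h'$. Suppose that the estimate fails along sequences $w_k,w_k'\to w_0$, $h_k\to h_0$. By compactness of $K$, a subsequence of $(w_k-w_k')/\|w_k-w_k'\|_X$ converges in $X$ to some $(\hat y,\hat p)\ne0$.

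The increment of $U$ equals that of $\Phi$ multiplied by a function $\chi_k$ with values in $[0,1]$. We may assume $\chi_k\to\chi$ weakly$^*$. On $\{H_u\neq0\}$ we have $\Phi\notin[m_1,m_2]$, so $\chi=0$ there. Elsewhere $\Phi=u_0$. Hence the normalized increments of $U$ tend weakly$^*$ to

$$v=\chi\hat v,\qquad \hat v=-(H_{yu}\hat y-a_u\hat p)/H_{uu}.$$

In the limit, $\hat y$ solves the equation in (AC), and $-\hat p_t-\Delta\hat p+a_y\hat p=H_{yy}\hat y+H_{yu}v$ with homogeneous boundary and final conditions. Testing the latter equation by $\hat y$, we find that the left side of (2.1) equals

$$\int_QH_{uu}\,v(v-\hat v)\,dz=\int_QH_{uu}\,\chi(\chi-1)\hat v^2\,dz\le0 .$$

So $v=0$ and $\hat y=\hat p=0$, a contradiction. □

Write $\delta_v^2\phi(\omega)=\phi(\omega+v)-2\phi(\omega)+\phi(\omega-v)$. A continuous map $\phi$ from an open convex set into a normed space is *delta-convex* if $\|\delta_v^2\phi\|\le\delta_v^2\gamma$ for some continuous function $\gamma$, which is then convex. We use the following result [14, Theorem 5.2]: *the inverse of a locally delta-convex bi-Lipschitz map between open subsets of $\mathbb R^n$ is locally delta-convex.*

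**Proposition 3.2.** *There is an open cube $G\ni h_0$ on which (2.4) has a locally unique solution $w_h$, Lipschitz in $h$ with values in $X$. The map $h\mapsto f_h:=F(w_h,h)$ is delta-convex from $G$ to $L^1(Q)^2$.*

*Proof.* Take $r$ small and approximate the kernel of $K^r$ uniformly by a kernel of finite rank. This gives

$$Kf=K_0f+\sum_{i=1}^n\ell_i(f)\phi_i .$$

Here the $\phi_i\in X$ are linearly independent, the $\ell_i$ are bounded on $L^1$, and $K_0$ is as small as we wish in both $L^1$ and $L^\infty$. By the contraction principle, the equation $W=K_0F(W,h)+\sum c_i\phi_i$ defines a Lipschitz map $W(c,h)\in X$.

We claim that if $\omega\mapsto(c,h)$ is Lipschitz and delta-convex, then $f=F(W(c,h),h)$ is delta-convex in $L^1$. Put $q_i=\Phi(z,W,h)-m_i$. Convexity of the positive part gives $\delta_v^2(q_i)_+\ge-|\delta_v^2q_i|$, and hence

$$|\delta_v^2(q_i)_+|\le\delta_v^2(q_i)_++2|\delta_v^2q_i| .$$

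By (2.2) and Taylor's formula for the smooth functions involved,

$$\|\delta_v^2f\|_{L^1}\le C\|\delta_v^2W\|_{L^1}+C\,\delta_v^2\!\int_Q\big((q_1)_++(q_2)_+\big)dz+C|\delta_v^2h|+C'|v|^2,$$

where $C$ does not depend on $K_0$. Moreover $\|\delta_v^2W\|_{L^1}\le\|K_0\|\,\|\delta_v^2f\|_{L^1}+C'|\delta_v^2c|$. If $C\|K_0\|\le1/2$, the claim follows by absorption.

In particular, the map

$$\Theta(c,h)=\big(c-\ell(F(W(c,h),h)),\,h\big)$$

is Lipschitz and delta-convex. For $c_0=\ell(F(w_0,h_0))$ we have $W(c_0,h_0)=w_0$ and $\Theta(c_0,h_0)=(0,h_0)$. Since $W-KF(W,h)=\sum\Theta_i\phi_i$, Lemma 3.1 bounds the increments of $W$, and hence those of $c$, by the increments of $\Theta$. Thus $\Theta$ is bi-Lipschitz near $(c_0,h_0)$. It is open there by invariance of domain.

By the quoted theorem, $(c(h),h):=\Theta^{-1}(0,h)$ is delta-convex near $h_0$. Put $w_h=W(c(h),h)$ and apply the claim again. Uniqueness follows from Lemma 3.1. □

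For a closed cube $\Pi\subset G$, let $f^\Pi_h$ be the affine function of $h$ that interpolates $f_h$ at one vertex of $\Pi$ and at its $d$ neighbors. Its coefficients are bounded in $L^1$, uniformly in $\Pi$. Put

$$\varepsilon(\Pi)=\max_{h\in\Pi}\|f_h-f_h^\Pi\|_{L^1}.$$

**Corollary 3.3.** *For almost every $h\in G$ there is $L$ such that $\varepsilon(\Pi)\le L\rho^2$ for all cubes $\Pi\ni h$ of sufficiently small side $\rho$. If $d=1$, every compact interval in $G$ can be divided into $O(m)$ intervals with $\varepsilon(\Pi)\le m^{-2}$.*

*Proof.* Let $\|\delta_v^2f\|_{L^1}\le\delta_v^2\gamma$. For $\|\phi\|_{L^\infty}\le1$, the functions $\gamma\pm\langle\phi,f\rangle$ are convex and have sum $2\gamma$. By Alexandrov's theorem, at almost every $h$ the function $\gamma$ exceeds its tangent plane by $O(|\cdot-h|^2)$. The same then holds for both summands, uniformly in $\phi$. This gives the first assertion.

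If $d=1$, the same convexity bounds $\varepsilon(\Pi)$ by $|\Pi|$ times the increase of $\gamma'$ in the interior of $\Pi$. Choose intervals on which both factors are at most $1/m$. □

## 4. Approximation by short lists of polynomials

An *$\epsilon$-list* for a function $f$ is a finite set of polynomials such that, at each point of the domain, one of them differs from $f$ by at most $\epsilon$.

**Lemma 4.1.** *Let $f$ be continuous on a connected set and have the $\epsilon$-list $P_1,\dots,P_n$. Suppose that for each pair $i,j$, either $|P_i-P_j|>2\epsilon$ on the whole set or $|P_i-P_j|\le5\epsilon$ on the whole set. Then $|f-P_i|\le5n\epsilon$ on the whole set for some $i$.*

*Proof.* The relatively closed sets $\{|f-P_i|\le\epsilon\}$ cover the domain. So any two nonempty ones are joined by a chain of such sets in which neighbors intersect. For neighbors, the second alternative holds. □

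We consider families of functions defined on subsets of a fixed bounded set in $\mathbb R^m$. Each member has its own domain and its own *scale* $r\in(0,1/2]$.

**Definition 4.2.** A family is *tame* if for all $A,\delta>0$ there is $D$ such that every member has a $Dr^A$-list of at most $Dr^{-\delta}$ polynomials, with degrees at most $D$ and coefficients bounded by $r^{-D}$.

The following rules apply to members with the same scale.

**(T1)** Sums, products, maxima and minima of two tame families are tame. So is the composition of a tame family with maps whose components are tame.

**(T2)** A family is tame if, for each $A$, it is within $O(r^A)$ of a tame family. It is also tame if each domain is a union of $O(\log^C(1/r))$ sets, the restrictions to which form a tame family.

**(T3)** If $\Psi$ is a fixed Schwartz function and $f_1,\dots,f_k$ are tame, then $\Psi(f_1,\dots,f_k)$ is tame.

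Rules (T1) and (T2) follow by combining lists. The polynomials have Lipschitz constants bounded by a power of $1/r$, which is compensated by taking the inner lists more accurate. For (T3), use the zero polynomial and the Taylor polynomials of $\Psi$ of high degree on a grid of mesh $r^\delta$ in the ball of radius $r^{-\delta}$.

The next proof uses the classical splitting of polynomials, as in [1].

**Lemma 4.3.** *If $c_1,\dots,c_k$ are tame and the real functions $\xi$ satisfy $\xi^k+c_1\xi^{k-1}+\dots+c_k=0$, then the family of the $\xi$ is tame. No continuity is required.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Replacing $\xi$ by $\xi+c_1/k$, we may assume $c_1=0$. Put $\sigma=\max|c_j|^{1/j}$, so that $|\xi|\le2\sigma$, and fix $A$. Where $\sigma\le r^A$, we use the zero polynomial.

The rest of the domain splits into $O(\log(1/r))$ sets on which $s\le\sigma\le2s$ for a constant $s$. On each of them, $\xi/s$ is a root of a monic polynomial with tame coefficients $c_j/s^j$. This polynomial lies in the compact set of those that have a real root and satisfy $c_1=0$, $1\le\sigma\le2$.

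No polynomial in this set has a root of multiplicity $k$. Each is therefore a product of two coprime real monic factors of lower degree. By the inverse function theorem, the factorization extends smoothly to a neighborhood. Choose a finite cover by such neighborhoods, and split the domain according to the neighborhood and to the factor that vanishes at $\xi/s$. The coefficients of this factor are tame by (T3). The induction hypothesis and (T2) complete the proof. □

We recall the cylindrical algebraic decomposition [2, Chapters 5 and 11]. Given $n$ polynomials of degree at most $D$ in $(\omega,t)\in\mathbb R^m\times\mathbb R$, the space $\mathbb R^m$ splits into at most $C(D,m)\,n^{c(m)}$ connected cells with the following property. Over each cell there are finitely many ordered continuous functions of $\omega$ such that every polynomial has constant sign on each graph and on each band cut out by the graphs. The exponent $c(m)$ does not depend on $D$.

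**Lemma 4.4.** *If a family of continuous functions $f(\omega,t)$ on closed boxes $\Pi\times[t_1,t_2]$ is tame, then so is the family $\int_{t_1}^{t_2}f(\omega,t)\,dt$.*

*Proof.* We may assume $|t|\le1$. Fix $A,\delta$ and take a list $P_1,\dots,P_n$ as in Definition 4.2, with $\epsilon=Dr^A$. For all ordered pairs put

$$R_{ij}=t^{D+1}+(P_i-P_j)/\epsilon-4 ,$$

where $D$ is taken to be an integer. If $R_{ij}>0$, then $P_i-P_j>2\epsilon$. If $R_{ij}<0$ and $R_{ji}<0$, then $|P_i-P_j|\le5\epsilon$. So Lemma 4.1 applies on every connected set on which no $R_{ij}$ vanishes.

The $R_{ij}$ are monic in $t$. By Lemma 4.3 there are $O(r^{-3\delta})$ polynomials $\pi_l(\omega)$ such that each real root of each $R_{ij}(\omega,\cdot)$, $\omega\in\Pi$, is within $\epsilon'=O(r^{A'})$ of some $\pi_l(\omega)$. Choose $A'$ so large that moving a limit of integration by $\epsilon'$ changes $\int P_i\,dt$ by $O(\epsilon)$. Add the constants $t_1,t_2$ to the $\pi_l$.

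Take a cylindrical decomposition for the polynomials $R_{ij}$, $t-\pi_l\pm\epsilon'$, $t-t_1$, $t-t_2$ and the affine functions defining $\Pi$. Over a cell in $\Pi$, keep only the graphs $t_1=\xi_0<\dots<\xi_M=t_2$ that are endpoints or on which some $R_{ij}$ vanishes. Then $M=O(n^2)$.

Between $\xi_{k-1}$ and $\xi_k$, Lemma 4.1 gives one polynomial $P_{i(k)}$ within $5n\epsilon$ of $f$. For each $k$, some inequality $|\xi_k-\pi_{l(k)}|\le\epsilon'$ holds at one point of the cell. By constancy of signs, it holds on the whole cell. So, on this cell, $\int f\,dt$ is within $O(n^2\epsilon)=O(r^{A-2\delta})$ of the polynomial

$$\sum_{k=1}^M\int_{\pi_{l(k-1)}(\omega)}^{\pi_{l(k)}(\omega)}P_{i(k)}(\omega,t)\,dt .$$

Its degree is bounded, and its coefficients are bounded by a power of $1/r$. There are $O(r^{-3\delta c(m)})$ cells, and $A,\delta$ are arbitrary. □

An *$r$-cell* is a box in $\mathbb R^{N+1}$ with spatial sides $r$ and time side $r^2$. A family of continuous functions on $\overline Q\times\Pi$, or on $\overline\Sigma\times\Pi$, is *locally tame* if the restrictions obtained by confining $z$ to an arbitrary $r$-cell form a tame family.

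Functions of $z$ satisfying bounds of the type (2.5) are locally tame: use Taylor polynomials of high degree on $r^{1+\delta}$-cells. Likewise, $k^r$ is tame on products of two $r$-cells.

**Proposition 4.5.** *$K_r$ maps bounded locally tame families to locally tame families.*

*Proof.* By the definition of $S_r$ and time reversal, it suffices to treat the heat equation with a source $f$ and zero initial value on a time interval of length at most $6r^2$. Let $E$ be the Gaussian kernel. On the cube, the solution is the convolution of $E$ with the even periodic extension of $f$. On a smooth domain it is (see [7, Chapter 5])

$$E_Qf+E_\Sigma\phi,\qquad \phi=-2\sum_{j\ge0}(-2E_\Sigma')^jE_Q'f .$$

Here $E_Q$ and $E_\Sigma$ are the volume and single layer potentials. The operators $E_Q'$ and $E_\Sigma'$ have the kernel $\nu(x)\cdot\nabla E$, $x\in\partial\Omega$. For all four operators, the spatial integral of the modulus of the kernel is $O((t-t')^{-1/2})$. Hence $\|E'_\Sigma\|=O(r)$ in the maximum norm, and finitely many terms of the series give the accuracy $O(r^A)$.

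It remains to show that each of these operators preserves local tameness. Let $z$ range over an $r$-cell. We make two changes, each with error $O(r^A)$:

* we multiply the kernel by $\min\{1,((t-t')r^{-2A}-1)_+\}$;
* we restrict $x'$ to one coordinate box of size $O(r\log(1/r))$, containing all points of the domain of integration within distance $r\log(1/r)$ of the cell.

Near the boundary we use one of finitely many charts that flatten $\partial\Omega$, and we extend $\nu$ smoothly.

The new kernel is continuous. It is tame by (T1)–(T3), because on each dyadic range of $t-t'$ the function $E$ is a rescaled Schwartz function. By the same rules, the whole integrand is tame in the coordinates of the box. Now apply Lemma 4.4 once for each variable of integration. □

## 5. Expansions of the optimal value function

Put $\mu=2N+6$.

**Proposition 5.1.** *For every $A$ there is $D$ with the following property. For all small $r$ and every closed cube $\Pi\subset G$, there are at most $Dr^{-\mu}$ nonzero polynomials of degree at most $D$ such that, on each connected subset of $\Pi$ where none of them vanishes, $V$ is within*

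$$Dr^{-\mu}\big(\varepsilon(\Pi)^2+r^A\big)$$

*of a polynomial of degree at most $D$.*

*Proof.* We may assume that $r^{-N}\varepsilon(\Pi)$ is small, since otherwise the zero polynomial approximates $V$ well enough. For $h\in\Pi$ define $\tilde w_h$ and $\tilde f_h$ by

$$\tilde w_h=K^rf_h^\Pi+K_rF(\tilde w_h,h),\qquad \tilde f_h=F(\tilde w_h,h).$$

The right side of the first equation is a contraction with constant $O(r^2)$. Comparison with (2.4), using (2.5), gives

$$\|\tilde w_h-w_h\|_X+\|\tilde f_h-f_h\|_X\le Cr^{-N}\varepsilon(\Pi). \tag{5.1}$$

The function $K^rf_h^\Pi$ is affine in $h$, with coefficients satisfying bounds of the type (2.5). It is therefore locally tame in $(z,h)$. By (2.2), (T1), (T3) and Proposition 4.5, so is every Picard iterate starting from it. The $j$-th iterate has error $O(r^{2j})$. Hence $\tilde w$ and $\tilde f$ are locally tame by (T2).

Consider the functional

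$$\mathcal L(w,f,h)=\int_Q\big(\widehat H(z,w,h)-f_1p-f_2y+f_2\,Sf_1\big)\,dz .$$

At $(w_h,f_h)$ its value is $V(h)$. By (2.3) and (2.4), its derivative with respect to $(w,f)$ vanishes there and is Lipschitz nearby. So (5.1) yields

$$|V(h)-\mathcal L(\tilde w_h,\tilde f_h,h)|\le Cr^{-2N}\varepsilon(\Pi)^2 . \tag{5.2}$$

Insert $S=S_r+S^r$ in $\mathcal L(\tilde w_h,\tilde f_h,h)$. We obtain the integral of a locally tame function plus the double integral of $\tilde f_2(z)k^r(z,z')\tilde f_1(z')$. Introduce a smooth partition of unity at the scale of $r$-cells, flatten the boundary where necessary, and use Lemma 4.4. This writes $\mathcal L(\tilde w_h,\tilde f_h,h)$ as a sum of $O(r^{-2N-4})$ continuous functions of $h$. All of them belong to one tame family, independently of $\Pi$.

For each summand take an $\epsilon$-list $P_1,\dots,P_n$ with $\epsilon=O(r^A)$ and $n=O(r^{-1})$. Collect all nonzero polynomials $P_i-P_j-3\epsilon$. There are $O(r^{-\mu})$ of them in total. On a connected set avoiding their zeros, Lemma 4.1 applies to every summand. Adding the resulting polynomials and using (5.2), we obtain the assertion. □

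We shall use the following standard observation.

**(C)** Let $s$ not be an integer. Suppose that, along a geometric sequence $\sigma\to0$, $V$ is within $C\sigma^s$ of a polynomial of bounded degree on the ball $B(h,\sigma)$. Then $V$ has an expansion of order $s$ at $h$.

Indeed, the Taylor coefficients of order $j$ at $h$ of consecutive polynomials differ by $O(\sigma^{s-j})$. So they converge at this rate for $j<s$, and they are $O(\sigma^{s-j})$ for $j>s$.

We can now prove the first principal result.

**Theorem 5.2.** *If (A1), (A2) and (AC) hold, then at almost every $h\in G$ the function $V$ has expansions of all orders $s<4$.*

*Proof.* Fix an integer $L$ and a small $\eta>0$. For $\rho=2^{-k}$ put

$$r=\rho^\eta,\qquad A=4/\eta,\qquad \sigma=\rho^{1+(\mu+1)\eta}.$$

Apply Proposition 5.1 to all dyadic cubes $\Pi\subset G$ of side $\rho$ with $\varepsilon(\Pi)\le L\rho^2$. Let $N_k$ be the set of points of these cubes within distance $\sigma$ of $\partial\Pi$ or of a zero of one of the associated polynomials.

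In a cube of side $\rho\geq\sigma$, the $\sigma$-neighborhood of the zero set of a nonzero polynomial of degree at most $D$ has measure at most $C(D,d)\sigma\rho^{d-1}$ [15]. Hence

$$\operatorname{meas}N_k\le Cr^{-\mu}\sigma/\rho=C\rho^\eta .$$

By the Borel–Cantelli lemma, almost every $h$ lies in only finitely many $N_k$. Suppose that such an $h$ satisfies the estimate of Corollary 3.3 with this $L$. Then, for large $k$, $V$ is within $C\rho^{4-\mu\eta}$ of a polynomial of degree at most $D$ on $B(h,\sigma)$. By (C), $V$ has at $h$ expansions of all orders less than

$$\frac{4-\mu\eta}{1+(\mu+1)\eta}.$$

Let $L\to\infty$ and $\eta\to0$ along sequences. □

**Remark 5.3.** Exceptional parameters do occur. Take $a=0$, $\psi=\frac12(u+t^k-h)^2$ and $0\le u\le1$. Near $h=0$, $V$ is a polynomial minus a positive multiple of $h_+^{2+1/k}$.

## 6. Failure of the expansion of order four

Let $\Omega=(0,\pi)$, $T=1$ and $h\in[0,1]$. For smooth data $\mathfrak d=(B,e,g_0,g_1)$, where $e$ depends only on $t$, consider

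$$(\mathrm{LQ}_h)\qquad\text{minimize }\int_Q\Big(\tfrac12u^2+\tfrac12e\,y^2-(g_0+hg_1)u\Big)dz$$

subject to

$$y_t-\Delta y=Bu,\qquad\partial_\nu y=0,\qquad y(0)=0,\qquad 0\le u\le1 .$$

Denote the optimal value by $V_{\mathfrak d}$. Let $\mathcal X$ consist of the data that lie in the $C^\infty$-closure of those vanishing near $t=1$, and whose four components have maximum norm less than $1/5$. It is an open subset of a Fréchet space, hence a Baire space. Let $\mathcal X_0$ be its dense subset of data vanishing near $t=1$.

The norm of $S$ is at most one in $L^2$ and in $L^\infty$. So, for data in $\mathcal X$, the cost is strongly convex in $u$, although $e$ may change sign. Conditions (A1), (A2) and (AC) hold at every parameter. The solution is

$$u_h=(g_0+hg_1-Bp_h)_+<1,$$

so the upper bound is inactive.

For $V\in C[0,1]$ and $L\in\mathbb N$, let $Z_L(V)$ be the set of those $h$ for which there is $\rho<1/L$ such that $[h-\rho,h+\rho]\subset(0,1)$ and

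$$\min_{\deg P\le3}\ \max_{[h-\rho,h+\rho]}|V-P|>L\rho^4 .$$

This condition is open in $(V,h)$. The sets $Z_L(V)$ decrease with $L$, and $V$ has no expansion of order four at any point of their intersection.

**Proposition 6.1.** *Let $\mathfrak d\in\mathcal X_0$, $\ell,L\in\mathbb N$ and $\epsilon>0$. There are $\mathfrak d^+,\mathfrak d^-\in\mathcal X_0$ such that $\|\mathfrak d^\pm-\mathfrak d\|_{C^\ell}<\epsilon$ and*

$$\operatorname{meas}\big(Z_L(V_{\mathfrak d^+})\cup Z_L(V_{\mathfrak d^-})\big)>1-\epsilon .$$

*Proof.* We add to $\mathfrak d$ a chain of $J$ control intervals. Each link multiplies the frequency of oscillation in $h$ by about $n$ and the amplitude by about $n^{-2}$. The cost is quadratic in the amplitude, which explains the exponent four.

**Step 1: Constants.** Let $\mathfrak d$ vanish for $t\ge1-2b$, where $0<b<1/2$, and put $t_0=1-b$ and $J=(\ell+2)^2$. For an integer $k\to\infty$ define

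$$n=\exp\Big(\frac{bk^2}{9J}\Big),\qquad n_*=n^{2\ell+5},\qquad\kappa=n^{-1/J},\qquad A_j=n^{-\ell-1}(\kappa n^{-2})^{j-1},$$

$$k_j=2^{J-j}k,\qquad\varphi_j(x,t)=\exp\big(k_j^2(t-t_0)\big)\cos k_jx\qquad(1\le j\le J).$$

Set $k_{J+1}=k_J$ and $\varphi_{J+1}=\varphi_J$. For a fixed $\tau<b/(2J)$ let

$$I_j=t_0+\tau(2j-2,2j-1),\qquad I_j'=t_0+\tau(2j-1,2j).$$

The letter $\Lambda$ denotes bounds of the form $C\exp(C_J\tau k^2)$, where $C_J$ depends only on $J$ and $C$ does not depend on $k$. Finitely many such bounds occur. We fix $\tau$ so small that all of them are $o(\kappa^{-1/4})$.

**Step 2: Observation of single modes.** On any interval $(0,\tau')$, the functions $\exp(-2l^2t)$, $l=0,1,\dots$, have a biorthogonal family in $L^2$. Its $l$-th member has norm $O(\exp(\epsilon'l^2))$ for every $\epsilon'>0$ [6]. Take $\tau'=\tau/2$, convolve with a fixed nonnegative bump function, translate and normalize. We obtain $e_j\in C_c^\infty(I_j')$ with $\|e_j\|_{C^\ell}\le\Lambda$ and

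$$\int e_j(t)\exp(-2l^2(t-t_0))\,dt=\begin{cases}\pi/2,&l=k_j,\\0,&l\ne k_j.\end{cases}$$

For every source $\phi$ vanishing for $t\in I_j'$, the cosine expansion of $S\phi$ gives

$$\int_Qe_j\,(S\phi)^2dz=\Big(\int_{\{t<\inf I_j'\}}\varphi_j\,\phi\,dz\Big)^2 . \tag{6.1}$$

**Step 3: The perturbation.** Fix the following smooth functions:

* $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$;
* $\omega\in C_c^\infty(-3,3)$ with $\omega\ge0$ and $\omega=1$ on $[-2,2]$;
* an even, $2\pi$-periodic $\chi\ge0$, not identically zero, supported in $\{\cos>1/2\}$.

Put

$$R_n(s)=\frac{\zeta(s)\sin ns}{2n^3},$$

and let $\xi_n^\pm$ be the inverse function of $s\mapsto s\pm R_n''(s)$. For large $n$, its derivative lies in $[1/2,4]$ and its $m$-th derivative is $O(n^{m-1})$. We have

$$\frac12\int\omega(\vartheta)^2\Big[(s-\xi_n^+(\vartheta))_+^2-(s-\xi_n^-(\vartheta))_+^2\Big]d\vartheta=2R_n(s). \tag{6.2}$$

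Indeed, both sides vanish for $s\le-3$. The second derivative of the left side is the integral of $\omega^2$ from $s-R_n''(s)$ to $s+R_n''(s)$, which equals $2R_n''(s)$.

Let $\vartheta_i$ be the increasing affine map of $I_i$ onto $(-3,3)$, and define

$$B_i=c_i\,\chi(k_ix)\,\omega(\vartheta_i(t))\exp\big(-\tfrac12(k_i^2+k_{i+1}^2)(t-t_0)\big).$$

Choose $c_i>0$, which does not depend on $k$, so that the image of the measure $B_i^2|\varphi_i\varphi_{i+1}|\,dz$ under $\vartheta_i$ is $\omega^2d\vartheta$.

On $\operatorname{supp}B_i$ we have $\varphi_i\ge1/2$ and $\varphi_{i+1}\ne0$. For $i<J$, the shift of $x$ by $\pi/k_{i+1}$ shows that each sign of $\varphi_{i+1}$ carries half of the measure. On $\operatorname{supp}B_i$ put

$$\xi_i=\xi_n^{\operatorname{sign}\varphi_{i+1}}(\vartheta_i(t))\quad(i<J),\qquad\xi_J=\xi_{n_*}^\pm(\vartheta_J(t)).$$

The sign in $\xi_J$ is the only difference between the two perturbations

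$$\mathfrak p^\pm=\Big(\kappa^{1/4}\sum_{i}B_i,\ \ \kappa^{1/2}\sum_{j\ge2}e_j,\ \ -\sum_iA_iB_i\varphi_i\xi_i,\ \ A_1B_1\varphi_1\Big).$$

Their $C^\ell$-norms are at most $\Lambda(\kappa^{1/4}+A_1n^\ell+A_Jn_*^\ell)$. This tends to zero, because $2(J-1)\geq\ell(2\ell+5)+1$. We put $\mathfrak d^\pm=\mathfrak d+\mathfrak p^\pm$.

On the support of $\mathfrak d$ we have $|\varphi_j|\le\exp(-bk^2)=n^{-9J}$. By (6.1) and causality, the cost for $\mathfrak d^\pm$ is the sum of the cost for $\mathfrak d$ on $\{t<t_0\}$ and the cost for $\mathfrak p^\pm$ on $\{t>t_0\}$, up to $O(n^{-9J})$, uniformly in $0\le u\le1$. Hence

$$V_{\mathfrak d^\pm}=V_{\mathfrak d}+V_{\mathfrak p^\pm}+O(n^{-9J}). \tag{6.3}$$

**Step 4: Reduction to finite dimension.** By (6.1), the state term of the cost for $\mathfrak p^\pm$ is

$$\frac\kappa2\sum_{j\ge2}\alpha_j(u)^2,\qquad \alpha_j(u)=\sum_{i\le j}\int_Q B_i\varphi_ju\,dz .$$

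Write $\frac\kappa2\alpha^2=\max_\lambda(-\lambda\alpha-\lambda^2/(2\kappa))$, exchange minimum and maximum by convex duality, and minimize pointwise in $u\ge0$. With $\lambda_1:=A_1h$ we get

$$-V_{\mathfrak p^\pm}(h)=\min_{\lambda_2,\dots,\lambda_J}\Big\{\frac1{2\kappa}\sum_{j\ge2}\lambda_j^2+\frac12\sum_i\int_QB_i^2(q_i)_+^2\,dz\Big\}, \tag{6.4}$$

where

$$q_i=\sum_{l=i}^J\lambda_l\varphi_l-A_i\xi_i\varphi_i .$$

Let $\lambda_j=A_js_j(h)$ be the minimizer for $\mathfrak p^-$, so that $s_1=h$. It satisfies

$$\lambda_j=-\kappa\sum_{i\le j}\int_QB_i^2\varphi_j(q_i)_+\,dz\qquad(2\le j\le J). \tag{6.5}$$

For $i<j$, let $q_i^j$ be obtained from $q_i$ by deleting the terms with $l\ge j$. If $i\le j-2$, the functions $B_i$, $q_i^j$ and $\varphi_l$, $l<j$, are even and $\pi/k_j$-periodic in $x$. The function $\varphi_j$ changes sign under this shift. So, for $i\le j-2$ and $l<j$,

$$\int_QB_i^2\varphi_j(q_i^j)_+\,dz=0,\qquad\int_{\{q_i^j>0\}}B_i^2\varphi_j\varphi_l\,dz=0 . \tag{6.6}$$

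For $i=j-1$ we have $q_i^j=A_i\varphi_i(s_i-\xi_i)$, and differentiation of (6.2) gives

$$\int_QB_i^2\varphi_j(q_i^j)_+\,dz=A_iR_n'(s_i),\qquad\int_{\{q_i^j>0\}}B_i^2\varphi_j\varphi_i\,dz=R_n''(s_i). \tag{6.7}$$

Let $\bar s=\max|s_l|$. Then $|q_i-q_i^j|\le\Lambda A_j\bar s$ on $\operatorname{supp}B_i$, and $|q_j|\le\Lambda A_j(1+\bar s)$ on $\operatorname{supp}B_j$. Thus (6.5)–(6.7) imply

$$s_j=-n^2R_n'(s_{j-1})+O(\kappa\Lambda)(1+\bar s).$$

Since $n^2|R_n'|\le1/2+o(1)$, it follows that $\bar s\le1$ for large $k$.

**Step 5: Growth of the derivatives.** On $\operatorname{supp}B_i$, the functions $q_i/(A_i\varphi_i)$ and $q_i^j/(A_i\varphi_i)$ equal $s_i-\xi_i$ up to $O(\Lambda n^{-2})$. The same is true of their time derivatives, which are therefore negative and bounded away from zero. This has two consequences.

* The zero sets of the $q_i$ are null. So (6.5) is a $C^1$ system near the solution, with Jacobian $I+O(\kappa\Lambda)$, and $s_j\in C^1[0,1]$.
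* The sets $\{q_i>0\}$ and $\{q_i^j>0\}$ differ, within $\operatorname{supp}B_i$, by a set of measure at most $\Lambda A_j/A_i$.

Differentiating (6.5) with respect to $h$, we get

$$\lambda_j'=-\kappa\sum_{l=1}^JM_{jl}\lambda_l',\qquad M_{jl}=\sum_{i\le\min\{j,l\}}\int_{\{q_i>0\}}B_i^2\varphi_j\varphi_l\,dz .$$

Clearly $|M_{jl}|\le\Lambda$. By (6.6), (6.7) and the second consequence above,

$$M_{j,j-1}=R_n''(s_{j-1})+O(\Lambda A_j/A_{j-1}),\qquad M_{jl}=O(\Lambda A_j/A_l)\quad(l\le j-2).$$

Put $v_j=s_j'/n^{j-1}$, so that $\lambda_j'=A_1(\kappa/n)^{j-1}v_j$ and $v_1=1$. Then

$$v_j=-nR_n''(s_{j-1})v_{j-1}+O(\kappa\Lambda)\max_l|v_l| .$$

On $[-1,1]$ we have $-nR_n''(s)=\frac12\sin ns$. Hence $\max|v_l|=1$ and, uniformly in $h$,

$$v_j=\tfrac12\sin(ns_{j-1})\,v_{j-1}+o(1). \tag{6.8}$$

We claim that for each $j$ and $\epsilon'>0$ there is $c>0$ such that, for all large $k$, the inequality $|v_j|\ge c$ holds on a union $G_j$ of at most $n^{j-1}/c$ intervals of total length at least $1-\epsilon'$.

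This is trivial for $j=1$. Suppose that $G_j$ and $c$ have been found for $\epsilon'/2$. The set $\{s\in[-1,1]:|\sin ns|<\theta\}$ consists of $O(n)$ intervals of total length $O(\theta)$. On each interval of $G_j$, the function $s_j$ is monotone with $|s_j'|\ge cn^{j-1}$. So the preimage of this set in $G_j$ has measure $O(\theta/c^2)$, which is less than $\epsilon'/2$ for a small fixed $\theta$. After removing it, $O(n^j)$ intervals remain. On them $|v_{j+1}|\ge\theta c/4$ by (6.8). The claim follows by induction.

**Step 6: Oscillation of the value.** By (6.2), the function minimized in (6.4) for $\mathfrak p^+$ equals the one for $\mathfrak p^-$ plus $2A_J^2R_{n_*}(\lambda_J/A_J)$. This term has Lipschitz constant $O(A_Jn_*^{-2})$, and the function for $\mathfrak p^-$ is strongly convex with modulus at least one. So the minima differ by

$$2A_J^2R_{n_*}(s_J(h))+O(A_J^2n_*^{-4}).$$

Since $A_J^2n_*^{-3}\ge n^{-8J}$, it follows from (6.3) that

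$$V_{\mathfrak d^-}(h)-V_{\mathfrak d^+}(h)=A_J^2n_*^{-3}\big(\sin(n_*s_J(h))+o(1)\big). \tag{6.9}$$

Take $G_J$ and $c$ for $\epsilon'=\epsilon/2$, and put $\rho=3\pi/(c\,n_*n^{J-1})$. Outside a set of measure $\epsilon/2+O(1/n_*)$, the interval $[h-\rho,h+\rho]$ lies in the interior of $G_J$. On such an interval, $n_*s_J$ changes by at least $6\pi$. Thus (6.9) takes values of alternating signs and of modulus at least $\frac12A_J^2n_*^{-3}$ at five points.

A cubic polynomial cannot change sign four times. So the distance of (6.9) from the cubic polynomials on this interval is at least $\frac12A_J^2n_*^{-3}$. Finally,

$$\frac{A_J^2n_*^{-3}}{\rho^4}=\Big(\frac c{3\pi}\Big)^4n^{-2\ell-2}\kappa^{2J-2}n_*\ge\Big(\frac c{3\pi}\Big)^4n\to\infty .$$

For large $k$ the distance exceeds $2L\rho^4$, and $h$ belongs to $Z_L(V_{\mathfrak d^+})$ or to $Z_L(V_{\mathfrak d^-})$. □

**Corollary 6.2.** *For a residual set of $\mathfrak d\in\mathcal X$, all the sets $Z_L(V_{\mathfrak d})$ have measure one.*

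*Proof.* The value $V_{\mathfrak d}\in C[0,1]$ depends continuously on $\mathfrak d$. So the function $\beta_L(\mathfrak d)=\operatorname{meas}Z_L(V_{\mathfrak d})$ is lower semicontinuous. Let $\mathcal O\subset\mathcal X$ be open and nonempty, and let $\beta$ be the supremum of $\beta_L$ on $\mathcal O\cap\mathcal X_0$.

Take $\mathfrak d\in\mathcal O\cap\mathcal X_0$ and a compact set $Z\subset Z_L(V_{\mathfrak d})$. For large $\ell$ and small $\epsilon$, the data $\mathfrak d^\pm$ lie in $\mathcal O$, and both sets $Z_L(V_{\mathfrak d^\pm})$ contain $Z$. Hence $2\beta\ge1-\epsilon+\operatorname{meas}Z$. It follows that $2\beta\ge1+\beta$, that is, $\beta=1$.

So the open sets $\{\beta_L>1-1/L\}$ are dense. On their intersection all $\beta_L$ equal one, because $\beta_L$ decreases with $L$. □

Strict complementarity for $(\mathrm{LQ}_h)$ means that the set $Q_h=\{g_0+hg_1=Bp_h\}$ is null.

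**Lemma 6.3.** *For a residual set of $\mathfrak d\in\mathcal X$, the set $Q_h$ is null for every $h\in[0,1]$.*

*Proof.* The measure of $Q_h$ is upper semicontinuous in $(\mathfrak d,h)$, and $[0,1]$ is compact. So the data in question form a $G_\delta$ set, and it suffices to prove density. Define

$$P_0g=g,\qquad P_1g=(\partial_t+\partial_x^2)(g/B),\qquad P_2g=(\partial_t-\partial_x^2)(P_1g/e),$$

each on the open set where it makes sense.

The functions $y_h,p_h$ belong to $W_2^{2,1}(Q)$, and $u_h=0$ on $Q_h$. Derivatives of Sobolev functions agree almost everywhere on a set where the functions agree. Hence the adjoint and state equations give $P_i(g_0+hg_1)=0$ almost everywhere on $Q_h$. Here $i=0$ where $B=0$, $i=1$ where $B\ne0$ and $e=0$, and $i=2$ elsewhere. The $x$-derivative of $P_i(g_0+hg_1)$ then also vanishes almost everywhere on the respective set, and so does

$$W_i=P_ig_0\,\partial_xP_ig_1-P_ig_1\,\partial_xP_ig_0 ,$$

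which does not depend on $h$.

Add to $g_0$ and $g_1$ polynomials in $x$ of degree at most five, multiplied by $\exp(-1/(1-t))$. The highest $x$-derivative in $P_i$ has order $2i$ and a nonvanishing coefficient. Therefore, at each point, $W_i$ is a nonzero polynomial in the added coefficients. By Fubini's theorem, for almost all choices of the coefficients, each $W_i$ is nonzero almost everywhere in its domain. Then all $Q_h$ are null. □

Baire's theorem now yields the second principal result.

**Theorem 6.4.** *Let $\Omega=(0,\pi)^N$, $N\ge1$, and $T=1$. There are $B,g_0,g_1\in C^\infty(\overline Q)$ and $e\in C^\infty[0,1]$ such that:*

1. *for every $h\in[0,1]$, problem $(\mathrm{LQ}_h)$ is strongly convex and satisfies (A1), (A2), (AC) and strict complementarity;*
2. *at almost every $h\in[0,1]$, its optimal value has expansions of all orders less than four, but no expansion of order four.*

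*Proof.* For $N=1$, take data belonging to the residual sets of Corollary 6.2 and Lemma 6.3. The expansions of order less than four come from Theorem 5.2. For $N>1$, extend the data independently of $x_2,\dots,x_N$. The extended solution satisfies the optimality system, and the value is multiplied by $\pi^{N-1}$. □

**Corollary 6.5.** *Let $d=1$ and let (A1), (A2) and (AC) hold. For every $s<4$ there is $D$ such that, on each compact interval in $G$, $V$ can be approximated uniformly with error $O(n^{-s})$ by piecewise polynomials of degree at most $D$ with $n$ pieces. For the problem of Theorem 6.4, this fails on every interval, for every $s>4$ and every $D$.*

*Proof.* Apply Proposition 5.1 with $r=m^{-\eta}$ and $A=4/\eta$ to the $O(m)$ intervals of Corollary 3.3. We obtain $O(m^{1+\mu\eta})$ pieces and the error $O(m^{-4+\mu\eta})$, where $\eta>0$ is arbitrary.

Conversely, suppose that the rate $s>4$ holds on an interval. For $n=2^k$, the points within $\sigma=n^{-1-\eta}$ of a knot form a set of measure $O(n^{-\eta})$. For small $\eta$, the Borel–Cantelli lemma and (C) give an expansion of order greater than four almost everywhere in the interval. This contradicts Theorem 6.4. □
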